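\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathptmx,natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{center}
{\LARGE\bf A sharp bound for cumulative residual extropy under random replacement based on normalized dynamic survival extropy\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The normalized dynamic survival extropy (NDSE) $\eta(t)$ is the cumulative residual extropy (CRJ) of the time to the first failure when items are replaced at a fixed age $t$. We ask which values CRJ can take when the replacement ages are random. For the mean time to failure, random ages stay within the range given by fixed ages. We show that this is false for CRJ, and we find exactly how far it can fail. For every life distribution and every random policy, CRJ lies between $\inf_t\eta(t)$ and $c\sup_t\eta(t)$, where $c=(\sqrt e-1)(3-\sqrt e)=0.8766\ldots$, and this constant is the best possible. The proof rests on a comparison theorem, which reduces all life distributions and all policies to mixtures from a single one-parameter family. The same theorem characterizes the best constant for the $k$th power of the survival function, and we determine its asymptotic behaviour. It also gives the sharp bound for $k$ units, or $k$ restarted algorithms, with arbitrary schedules. Finally, we show that randomization cannot raise CRJ above $\sup_t\eta(t)$ when NDSE is decreasing, but can do so when NDSE is increasing.
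\end{abstract}

\section{Introduction}

\cite{lad} introduced extropy as a dual of Shannon's entropy. Let $X$ be a lifetime with $0<X<\infty$, distribution function $F$ and survival function $\bar F$. Working with $\bar F$ in place of a density, \cite{jahanshahi} defined the cumulative residual extropy (CRJ) of $X$ as
\begin{equation}
\xi J(X)=-\frac12\int_0^\infty\bar F^2(x)\dd x .
\end{equation}
Suppose that a working item is exchanged for a new one whenever it reaches age $t$. The time $X_{[t]}$ to the first failure then has survival function $R_t(x)=\bar F^n(t)\bar F(x-nt)$ for $nt\le x<(n+1)t$; see \cite{barlow}. \cite{kandpal} observed that
\begin{equation}\label{eq:ndse}
\xi J(X_{[t]})=\eta(t)=-\frac12\,\frac{\int_0^t\bar F^2(u)\dd u}{1-\bar F^2(t)},
\end{equation}
and called $\eta$ the normalized dynamic survival extropy (NDSE). They introduced the classes INDSE and DNDSE, in which $\eta$ is increasing and decreasing respectively, and constructed a test of exponentiality against INDSE. We use ``increasing'' and ``decreasing'' in the wide sense. We put $\eta(t)=-\infty$ if $F(t)=0$, and we allow $t=\infty$, which means no replacement.

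In practice the replacement age often varies at random from one item to the next. It is therefore natural to ask what NDSE says about CRJ under the following wider class of policies.

\begin{definition}
A schedule is a sequence $\sigma=(t_1,t_2,\ldots)$ of ages in $(0,\infty]$ whose partial sums $s_n$ tend to infinity, where $s_0=0$. Under $\sigma$, the $j$th item is replaced at age $t_j$. The items have independent lifetimes, so the time $X_\sigma$ to the first failure has survival function
\[
R_\sigma(x)=\bar F(t_1)\cdots\bar F(t_n)\,\bar F(x-s_n),\qquad s_n\le x<s_{n+1}.
\]
A policy $\pi$ is the distribution of a random schedule $\sigma$ which is independent of the lifetimes. The time $X_\pi$ to the first failure has survival function $R_\pi(x)=\E R_\sigma(x)$.
\end{definition}

For criteria based on means, the answer is classical. \cite{barlow} showed that random ages do not lower the optimal long-run cost of age replacement. Replacement is also the same operation as restarting a randomized algorithm, with ``failure'' read as ``termination''. In that language, \cite{lsz} proved that a fixed age minimizes the mean of $X_\pi$, and \cite{pal} obtained the corresponding result for first passage under restart.

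CRJ is quadratic in $R_\pi$. Indeed, $-2\xi J(X_\pi)$ is the mean of the smaller of two independent copies of $X_\pi$, so the closest earlier work concerns restarts in parallel. \cite{ertel} showed that on several processors a common fixed age need not be optimal, but is within a constant factor of the optimum. \cite{shylo} and \cite{mostovyi} studied portfolios of periodically restarted algorithms. The latter paper showed, under mild assumptions, that a mixed portfolio is at most $e/(e-1)\approx1.58$ times faster than the best single-algorithm portfolio, and that this bound is sharp. \cite{biroli} compared independent and simultaneous Poisson resetting of Brownian searchers. To our knowledge, the sharp bound for independent copies of one random policy, which is what CRJ requires, has not been found before.

In this paper, we prove that every $F$ and every $\pi$ satisfy
\begin{equation}\label{eq:main}
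\inf_t\eta(t)\;\le\;\xi J(X_\pi)\;\le\;(\sqrt e-1)(3-\sqrt e)\,\sup_t\eta(t),
\end{equation}
and that the constant cannot be improved. This is Theorem \ref{thm:main}. Thus randomization can bring the magnitude of CRJ about $12.3\%$ below its smallest value under age replacement, and no further. The main tool is Theorem \ref{thm:comparison}, which bounds the whole distribution of $X_\pi$ and requires no periodicity, smoothness or ageing assumption.

The paper is arranged as follows. Section \ref{sec:exact} contains the comparison theorem and the proof of \eqref{eq:main}. In Section \ref{sec:asymptotic}, we replace the square by the $k$th power and study the best constant for large $k$. Section \ref{sec:unequal} treats $k$ units which follow different schedules. In Section \ref{sec:examples}, we return to the classes DNDSE and INDSE and give two examples.

We begin with the elementary part of \eqref{eq:main}. For an integer $k\ge2$, let
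\begin{equation}
M_k(t)=\frac{\int_0^t\bar F^k(u)\dd u}{1-\bar F^k(t)}=\int_0^\infty R_t^k(x)\dd x,\qquad m_k=\inf_{t}M_k(t)<\infty .
\end{equation}
Then $\eta=-M_2/2$ and $\sup_t\eta(t)=-m_2/2$. The next lemma is the standard telescoping argument behind the result of \cite{lsz}, applied to $\bar F^k$.

\begin{lemma}\label{lem:telescope}
For every schedule $\sigma$ and every $x\ge0$,
\begin{equation}\label{eq:telescope}
m_k\left(1-R_\sigma^k(x)\right)\le\int_0^xR_\sigma^k(u)\dd u\le\sup_tM_k(t).
\end{equation}
\end{lemma}

\begin{proof}
Let $s_n\le x<s_{n+1}$, and put $p_0=1$ and $p_j=\bar F^k(t_1)\cdots\bar F^k(t_j)$. Then
\begin{align*}
\int_0^xR_\sigma^k(u)\dd u&=\sum_{j=1}^np_{j-1}\int_0^{t_j}\bar F^k(u)\dd u+p_n\int_0^{x-s_n}\bar F^k(u)\dd u,\\
1-R_\sigma^k(x)&=\sum_{j=1}^np_{j-1}\left(1-\bar F^k(t_j)\right)+p_n\left(1-\bar F^k(x-s_n)\right).
\end{align*}
Comparing the two expressions term by term gives the first inequality. It also gives the second when $\sup_tM_k(t)<\infty$, and otherwise the second is trivial.
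\end{proof}

\begin{theorem}\label{thm:easy}
Every policy satisfies $\xi J(X_\pi)\ge\inf_t\eta(t)$. Every non-random schedule also satisfies $\xi J(X_\sigma)\le\sup_t\eta(t)$.
\end{theorem}

\begin{proof}
By Jensen's inequality and Lemma \ref{lem:telescope}, $\int_0^\infty R_\pi^2\le\E\int_0^\infty R_\sigma^2\le\sup_tM_2(t)$. For the second statement we may assume that $\int_0^\infty R_\sigma^2<\infty$. Then $R_\sigma(x)\to0$, and \eqref{eq:telescope} gives $\int_0^\infty R_\sigma^2\ge m_2$.
\end{proof}

Hence any value of CRJ above $\sup_t\eta(t)$ must come from randomization.

\section{An exact bound for CRJ under random replacement}\label{sec:exact}

The lower bounds for $\int_0^\infty R_\pi^k$ which we seek are trivial when $m_k=0$. When $m_k>0$, we can choose the unit of time so that $m_k=1$.

\subsection{Extremal distributions}

\begin{definition}
Fix $k\ge2$. For $0\le s\le\infty$, let
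\begin{equation}
g_s(x)=e^{-\min(x,s)/k}\,I(x<s+1),\qquad x\ge0,
\end{equation}
where $I$ denotes an indicator. For a random variable $\tau$ with values in $[0,\infty]$, let $G_\tau(x)=\E g_\tau(x)$.
\end{definition}

An item with survival function $g_s$ has failure rate $1/k$ up to time $s$. If it survives that long, it lives for exactly one more unit of time. Note that $g_s(x)\le e^{-(x-1)/k}$ for all $s$.

\begin{lemma}\label{lem:C}
Let $w\ge0$ be bounded and decreasing on $[0,\infty)$. Put $W(x)=\int_0^xw(u)\dd u$ and
\[
D(v)=w(v+1)-\frac1k\left(W(v+1)-W(v)\right).
\]
Then, for $0\le s\le\infty$,
\begin{equation}\label{eq:C}
\int_0^\infty w(x)g_s(x)\dd x=W(1)+\int_0^se^{-v/k}D(v)\dd v .
\end{equation}
\end{lemma}

\begin{proof}
For finite $s$, the left side is $\int_0^se^{-x/k}w(x)\dd x+e^{-s/k}(W(s+1)-W(s))$. This is a Lipschitz function of $s$. It equals $W(1)$ at $s=0$, and its derivative is $e^{-s/k}D(s)$ almost everywhere. The case $s=\infty$ follows by dominated convergence.
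\end{proof}

The next theorem says that $X_\pi$ dominates some mixture of the $g_s$ in the increasing concave order.

\begin{theorem}\label{thm:comparison}
Let $m_k=1$. For every policy $\pi$, there is a random variable $\tau$ with values in $[0,\infty]$ such that
\begin{equation}\label{eq:comparison}
\int_0^\infty w(x)R_\pi(x)\dd x\ge\int_0^\infty w(x)G_\tau(x)\dd x
\end{equation}
for all bounded decreasing functions $w\ge0$.
\end{theorem}

\begin{proof}
First, consider a non-random schedule $\sigma$. Let $x^*\le\infty$ be the first point at which $\int_0^xR_\sigma^k$ reaches $1$, and put $g(x)=R_\sigma(x)I(x<x^*)$. Then $\int_0^\infty g^k=1$. This is clear if $x^*<\infty$. If $x^*=\infty$, the integral is at most $1$, so $g(x)\to0$, and \eqref{eq:telescope} shows that the integral is at least $1$. Now \eqref{eq:telescope} gives
\begin{equation}\label{eq:nbue}
\int_x^\infty g^k(u)\dd u\le g^k(x),\qquad x\ge0 .
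\end{equation}
Since $g\le R_\sigma$, it is enough to prove \eqref{eq:comparison} for $g$.

Next, we construct $\tau$. For $h\ge0$, define
\[
q(h)=\inf\{x\ge0:g^k(x)\le e^{-h}\}.
\]
This function is finite and increasing. By right continuity, $q(h)\le x$ if and only if $g^k(x)\le e^{-h}$. Hence, if $U$ is a standard exponential variable, $q(U)$ has survival function $g^k$ and $q(kU)$ has survival function $g$. Put
\[
z(h)=e^h\int_h^\infty q(r)e^{-r}\dd r,\qquad y(h)=z(h)-q(h).
\]
Then $z$ is locally absolutely continuous, $z(0)=\E q(U)=1$, and $z'=y$ almost everywhere. By \eqref{eq:nbue},
\[
e^{-h}y(h)=\E\left(q(U)-q(h)\right)_+=\int_{q(h)}^\infty g^k(u)\dd u\le g^k(q(h))\le e^{-h}.
\]
Thus $0\le y\le1$. It follows that both
\[
\theta(h)=z(h)-1=\int_0^hy(r)\dd r\qquad\text{and}\qquad h-\theta(h)
\]
are continuous, increasing and zero at $h=0$. We may therefore take a random variable $H$ with values in $[0,\infty]$ such that
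\begin{equation}\label{eq:H}
P(H>h)=e^{-(h-\theta(h))/k}.
\end{equation}
Set $\tau=\theta(H)$, where $\theta(\infty)=\lim_{h\to\infty}\theta(h)$.

Now let $w$, $W$ and $D$ be as in Lemma \ref{lem:C}. We substitute $v=\theta(h)$ in \eqref{eq:C} and use Fubini's theorem, which applies because $D$ is bounded. This gives
\begin{align}
\int_0^\infty wG_\tau\dd x
&=W(1)+\int_0^\infty P(H>h)\,e^{-\theta(h)/k}D(\theta(h))\,y(h)\dd h\nonumber\\
&=W(1)+\int_0^\infty e^{-h/k}D(\theta(h))\,y(h)\dd h.\label{eq:mixture}
\end{align}
To compare this with $g$, consider
\[
\Phi(h)=\frac1k\int_0^he^{-r/k}W(q(r))\dd r+e^{-h/k}W(z(h)).
\]
We have $\Phi(0)=W(1)$. Since $W$ is Lipschitz and $z(h)\le1+h$, we also have
\[
\lim_{h\to\infty}\Phi(h)=\E W(q(kU))=\int_0^\infty wg\dd x.
\]
The function $\Phi$ is locally absolutely continuous. As $z$ is increasing and $q=z-y$, almost everywhere
\[
\Phi'(h)=e^{-h/k}\left(w(z)\,y-\frac1k\left(W(z)-W(z-y)\right)\right),
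\]
where $z=z(h)$ and $y=y(h)$. Since $W$ is concave and $0\le y\le1\le z$,
\[
W(z)-W(z-y)\le y\left(W(z)-W(z-1)\right).
\]
Therefore $\Phi'(h)\ge e^{-h/k}D(\theta(h))y(h)$. Integrating over $(0,\infty)$ and using \eqref{eq:mixture}, we obtain \eqref{eq:comparison} for $g$.

Finally, $\tau$ does not depend on $w$, and the formulas above show that its distribution depends measurably on $\sigma$. For a random schedule, we construct $\tau$ conditionally on $\sigma$ and take expectations.
\end{proof}

\begin{remark}
Inequality \eqref{eq:nbue} says that $g^k$ is new better than used in expectation. The bound $y\le1$ is the known description of that property by the right-spread function; see \cite{fernandez}. The additional step here is the mixing distribution \eqref{eq:H}, which turns information about $g^k$ into a bound for $g$.
\end{remark}

Conversely, every mixture $G_\tau$ can be approached, so nothing is lost in Theorem \ref{thm:comparison}.

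\begin{theorem}\label{thm:attain}
For every $\varepsilon\in(0,1)$, there is an absolutely continuous distribution $F_\varepsilon$, with bounded support and $m_k=1$, which has the following property. For every random variable $\tau$ with values in $[0,\infty]$, some policy $\pi$ satisfies
\[
\int_0^\infty|R_\pi(x)-G_\tau(x)|\dd x\le3\varepsilon .
\]
If $\tau$ is constant, the policy is a non-random schedule.
\end{theorem}

\begin{proof}
Let $\bar F_\varepsilon(x)=e^{-\min(x,\varepsilon)/k}$ on $[0,1+\varepsilon]$, and let $\bar F_\varepsilon$ decrease linearly to zero on $[1+\varepsilon,1+2\varepsilon]$. Direct integration gives $\int_0^tg_\varepsilon^k+g_\varepsilon^k(t)\ge1$ for all $t$. Since $\bar F_\varepsilon\ge g_\varepsilon$, we get $M_k(t)\ge1$. Equality holds for $t\le\varepsilon$, so $m_k=1$.

Given $\tau$, replace the first $n=\lfloor\tau/\varepsilon\rfloor$ items at age $\varepsilon$, and never replace the next one. If $\tau=\infty$, all items are replaced at age $\varepsilon$ and $R_\sigma=g_\infty$. Otherwise, put $s=(n+1)\varepsilon\in(\tau,\tau+\varepsilon]$. Then $R_\sigma=g_s$ outside an interval of length $\varepsilon$. Also, $|g_s-g_\tau|$ is at most $\varepsilon/k$ on $[\tau,\tau+1)$, at most $1$ on $[\tau+1,s+1)$, and zero elsewhere. Hence $\int_0^\infty|R_\sigma-g_\tau|\le3\varepsilon$, and we take expectations.
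\end{proof}

\subsection{The best constant}

Take $k=2$. We must find the mixture $G_\tau$ of smallest $L^2$ norm. Put $\rho=\sqrt e-1\in(0,1)$. Let $N,V_1,V_2,\ldots$ be independent, where $P(N=n)=(1-\rho)\rho^n$ for $n\ge0$, and each $V_i$ has density $e^{v/2}/(2\rho)$ on $(0,1)$. Define
\begin{equation}
\tau^*=V_1+\cdots+V_N,\qquad G^*=G_{\tau^*},\qquad c=\rho(2-\rho)=(\sqrt e-1)(3-\sqrt e).
\end{equation}

\begin{lemma}\label{lem:equalizer}
For every $s\in[0,\infty]$, we have $\int_0^\infty G^*g_s\dd x=c$. Consequently, $\int_0^\infty G^*G_\tau\dd x=c$ for every $\tau$, and in particular $\int_0^\infty(G^*)^2\dd x=c$.
\end{lemma}

\begin{proof}
The function $g_{v+s}(x)$ equals $e^{-x/2}$ for $x<v$ and $e^{-v/2}g_s(x-v)$ for $x\ge v$. Given $N\ge1$ and $V_1=v$, the variable $\tau^*-v$ has the same distribution as $\tau^*$. Therefore
\[
G^*(x)=(1-\rho)I(x<1)+\frac12\int_0^{\min(x,1)}G^*(x-v)\dd v+\frac{e^{-x/2}}2\int_{\min(x,1)}^1e^{v/2}\dd v .
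\]
Writing $W(x)=\int_0^xG^*(u)\dd u$, we obtain
\begin{equation}\label{eq:renewal}
G^*(x)=\begin{cases}e^{(1-x)/2}-\rho+\frac12W(x),&0\le x<1,\\[3pt]
\frac12\left(W(x)-W(x-1)\right),&x\ge1.\end{cases}
\end{equation}
The second line says that $D\equiv0$ in Lemma \ref{lem:C} when $w=G^*$. Hence $\int_0^\infty G^*g_s\dd x=W(1)$ for all $s$. The first line gives
\[
\left(e^{-x/2}W(x)\right)'=\sqrt e\,e^{-x}-\rho e^{-x/2},\qquad 0<x<1.
\]
Integrating, we find $W(1)=e-1-2\rho^2$. Since $e-1=\rho^2+2\rho$, this equals $c$.
\end{proof}

\begin{theorem}\label{thm:main}
For every life distribution $F$ and every policy $\pi$,
\[
\inf_t\eta(t)\le\xi J(X_\pi)\le c\,\sup_t\eta(t),\qquad c=(\sqrt e-1)(3-\sqrt e)=0.8766\ldots .
\]
No larger number can replace $c$, even for absolutely continuous distributions with bounded support. Moreover, if $m_2>0$, then
\begin{equation}\label{eq:remainder}
\int_0^\infty R_\pi^2(x)\dd x\ge c\,m_2+\int_0^\infty\left(R_\pi(x)-G^*(x/m_2)\right)^2\dd x .
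\end{equation}
\end{theorem}

\begin{proof}
The lower bound is in Theorem \ref{thm:easy}. The upper bound is trivial if $m_2=0$, and otherwise it follows from \eqref{eq:remainder}.

To prove \eqref{eq:remainder}, we may assume that $m_2=1$ and $\int_0^\infty R_\pi^2<\infty$. Theorem \ref{thm:comparison} with $w=G^*$, together with Lemma \ref{lem:equalizer}, gives $\int_0^\infty G^*R_\pi\ge c$. Hence
\[
\int_0^\infty(R_\pi-G^*)^2\dd x=\int_0^\infty R_\pi^2\dd x-2\int_0^\infty G^*R_\pi\dd x+c\le\int_0^\infty R_\pi^2\dd x-c .
\]
For sharpness, apply Theorem \ref{thm:attain} to $\tau^*$. It gives a distribution with $m_2=1$ and a policy with $\int_0^\infty R_\pi^2\le c+6\varepsilon$, where $\varepsilon$ is arbitrarily small.
\end{proof}

\begin{remark}
The nearly extremal policy replaces items very frequently until the compound geometric time $\tau^*$, and then stops replacing them. With probability $2-\sqrt e\approx0.351$, it makes no replacement at all. By \eqref{eq:remainder}, whenever a sequence of distributions and policies with $m_2=1$ approaches the bound, $R_\pi$ converges to $G^*$ in $L^2$.
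\end{remark}

\section{Asymptotic properties}\label{sec:asymptotic}

The integral $\int_0^\infty R_\pi^k$ is the mean life of a series system of $k$ units which follow $\pi$ independently. It is also the mean running time of $k$ processors which execute the same randomized restart program with independent seeds. Let $c_k$ be the largest constant such that
\[
\int_0^\infty R_\pi^k(x)\dd x\ge c_k\,m_k
\]
for all $F$ and $\pi$. Theorem \ref{thm:main} states that $c_2=c$.

\begin{theorem}\label{thm:ck}
For every $k\ge2$,
\begin{equation}\label{eq:ck}
c_k=\inf_\tau\int_0^\infty G_\tau^k(x)\dd x .
\end{equation}
As $k\to\infty$,
\begin{equation}\label{eq:ckasymptotic}
c_k=1-\frac1e+\left(1-\frac2e\right)\frac{\log k}{k}+O\!\left(\frac1k\right).
\end{equation}
\end{theorem}

\begin{proof}
Let $m_k=1$, and take $\tau$ from Theorem \ref{thm:comparison}. By convexity, $R_\pi^k\ge G_\tau^k+kG_\tau^{k-1}(R_\pi-G_\tau)$. Using \eqref{eq:comparison} with $w=G_\tau^{k-1}$, we get $\int_0^\infty R_\pi^k\ge\int_0^\infty G_\tau^k$. Together with Theorem \ref{thm:attain}, this proves \eqref{eq:ck}.

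For the upper estimate in \eqref{eq:ckasymptotic}, let $\tau=0$ with probability $p=(\log k)/k$, and let $\tau=\infty$ otherwise. For $x<1$, we have $k(e^{x/k}-1)\le x+1/k$. Hence, uniformly in such $x$,
\[
G_\tau^k(x)=e^{-x}\left(1+p(e^{x/k}-1)\right)^k\le e^{-x}e^{px+p/k}=e^{-x}(1+px)+O(1/k).
\]
Also, $\int_1^\infty G_\tau^k=(1-p)^ke^{-1}\le1/k$. Since $\int_0^1xe^{-x}\dd x=1-2/e$, the upper estimate follows.

For the lower estimate, let $\tau$ be arbitrary and put $Q(s)=P(\tau\le s)$. For $x<1$, the inequality $e^u\ge1+u$ and Bernoulli's inequality give
\[
G_\tau^k(x)=e^{-x}\left(\E e^{(x-\tau)_+/k}\right)^k\ge e^{-x}\left(1+\E(x-\tau)_+\right)=e^{-x}\left(1+\int_0^xQ(s)\dd s\right).
\]
For $0\le s\le1$, we have $G_\tau^k(1+s)\ge e^{-2}(1-Q(s))^k$. Since $0\le e^{-s}-e^{-1}\le1$ on this interval,
\[
\int_0^\infty G_\tau^k(x)\dd x\ge1-\frac1e+\int_0^1\left(e^{-s}-e^{-1}\right)\left(Q(s)+e^{-2}(1-Q(s))^k\right)\dd s .
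\]
For $k\ge8$, the convex function $v+e^{-2}(1-v)^k$ on $[0,1]$ is smallest at
\[
v_k=1-(e^2/k)^{1/(k-1)}=\frac{\log k}k+O(1/k),
\]
and its minimum is at least $v_k$. Therefore $c_k\ge1-1/e+(1-2/e)v_k$, as required.
\end{proof}

\section{The case of unequal schedules}\label{sec:unequal}

We now allow the $k$ units to follow different schedules $\sigma_1,\ldots,\sigma_k$. The schedules may be non-periodic, random and dependent on each other, but they are jointly independent of the lifetimes. All lifetimes are independent with distribution $F$. Let $T$ be the time of the first failure among the $k$ units. A common fixed age $t$ gives $\E T=M_k(t)$.

\begin{theorem}\label{thm:ak}
For every $k\ge2$, every $F$ and all such schedules,
\begin{equation}
\E T\ge a_k\,m_k,\qquad a_k=\frac{k}{k-1}\left(1-e^{-(k-1)/k}\right).
\end{equation}
The constant $a_k$ is the best possible for each $k$.
\end{theorem}

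\begin{proof}
We may assume that $m_k=1$ and, after conditioning, that the schedules are non-random. Then $\E T=\int_0^\infty\prod_iR_{\sigma_i}\dd x$. Apply Theorem \ref{thm:comparison} to each factor in turn, taking for $w$ the product of the other factors. This gives independent $\tau_1,\ldots,\tau_k$ such that
\[
\E T\ge\int_0^\infty\prod_{i=1}^kG_{\tau_i}(x)\dd x=\E\int_0^\infty\prod_{i=1}^kg_{\tau_i}(x)\dd x .
\]
Let $s=\min_i\tau_i$. If $s=\infty$, the last integral equals $1$, which exceeds $a_k$. Otherwise, for $x<s+1$, one factor equals $e^{-\min(x,s)/k}$ and each of the others is at least $e^{-x/k}$. The integral is then at least
\[
\int_0^se^{-x}\dd x+e^{-s}\int_0^1e^{-(k-1)u/k}\dd u=1-e^{-s}+e^{-s}a_k\ge a_k .
\]
Finally, $\int_0^\infty g_0\,g_\infty^{k-1}\dd x=a_k$, so sharpness follows from Theorem \ref{thm:attain}.
\end{proof}

\begin{remark}
Suppose that each new item may be chosen from several types, each of which has $m_k\ge m$. The proof of Lemma \ref{lem:telescope} still gives the first inequality in \eqref{eq:telescope}, with $m$ in place of $m_k$. Theorem \ref{thm:comparison} uses only that inequality, so $\E T\ge a_km$. Thus a portfolio of restarted algorithms on $k$ processors is at most $1/a_k<e/(e-1)$ times faster than the best single algorithm with the best common age. For periodic restarts, the bound $e/(e-1)$ and the idea of combining one long run with many short runs are due to \cite{mostovyi}, and we claim no novelty in that case. Theorem \ref{thm:ak} shows that the worst case is not enlarged by non-periodic or random schedules, or by switching between algorithms.
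\end{remark}

Some values are given in Table \ref{tab:ak}. Note that $a_k=1-1/e+(1-2/e)/k+O(k^{-2})$. By \eqref{eq:ckasymptotic}, units which randomize independently reach the same limit as units which are assigned different roles, but the first correction is larger by a factor $\log k$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{The best constant $a_k$ and the largest ratio $1/a_k$ of $m_k$ to $\E T$}\label{tab:ak}
\vspace{6pt}
\begin{tabular}{lcccccc}
\hline
$k$&2&3&4&5&10&$\infty$\\
\hline
$a_k$&0.787&0.730&0.704&0.688&0.659&0.632\\
$1/a_k$&1.271&1.370&1.421&1.453&1.517&1.582\\
\hline
\end{tabular}
\end{table}

\section{Ageing classes and examples}\label{sec:examples}

\subsection{Classes in which fixed ages suffice}

Recall that $F$ is new better than used (NBU) if $\bar F(x+y)\le\bar F(x)\bar F(y)$ for all $x,y\ge0$.

\begin{theorem}\label{thm:classes}
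If $F$ is NBU, or if $F$ is absolutely continuous and DNDSE, then $\sup_\pi\xi J(X_\pi)=\sup_t\eta(t)$.
\end{theorem}

\begin{proof}
Fixed ages are policies, so it suffices to prove that $\int_0^\infty R_\pi^2\ge m_2$. If $F$ is NBU, then $R_\sigma\ge\bar F$ for every $\sigma$. Hence $\int_0^\infty R_\pi^2\ge M_2(\infty)\ge m_2$.

Next, let $F$ be absolutely continuous and DNDSE. We may assume that $m_2>0$. The function $M_2$ is increasing and is finite at all large finite $t$, so it is finite on $(0,\infty)$. Put $S=\bar F^2$. Differentiating $\int_0^tS=M_2(t)(1-S(t))$, we get, almost everywhere,
\[
S=M_2'(1-S)-M_2S'\ge-m_2S'.
\]
Thus $\bar F(x)\ge e^{-x/(2m_2)}$. The same lower bound then holds for every $R_\sigma$, and hence for $R_\pi$. Squaring and integrating gives the result.
\end{proof}

\subsection{Examples}

The first example shows that Theorem \ref{thm:classes} does not extend to INDSE.

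\begin{example}
Put $t_0=\frac32\log2$. Let $F$ have failure rate $1/2$ on $[0,\log2)$, $1$ on $[\log2,t_0)$ and $3/5$ on $[t_0,\infty)$.
\end{example}

Here $\bar F^2(\log2)=1/2$ and $\bar F^2(t_0)=1/4$. On the three intervals, $M_2(t)$ equals
\[
1,\qquad\frac12+\frac1{4(1-\bar F^2(t))},\qquad\frac56,
\]
respectively. So $\eta$ increases from $-1/2$ to $-5/12$, and $F$ is INDSE. Let $\pi$ use one fair coin toss to choose between replacement at age $t_0$ and no replacement. Both choices have CRJ equal to $-5/12$, so the parallelogram law gives
\[
\xi J(X_\pi)=-\frac5{12}+\frac18\int_0^\infty\left(R_{t_0}(x)-\bar F(x)\right)^2\dd x .
\]
Just after $t_0$, the failure rates of $R_{t_0}$ and $\bar F$ are $1/2$ and $3/5$. The integral is therefore positive, and $\xi J(X_\pi)>\sup_t\eta(t)$.

The second example shows that most of the possible effect occurs already for independent and identically distributed ages.

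\begin{example}\label{ex:iid}
Take $k=2$ and the distribution $F_\varepsilon$ of Theorem \ref{thm:attain}. Let the ages be independent, equal to $\varepsilon$ with probability $e^{-3\varepsilon/2}$ and to $\infty$ otherwise.
\end{example}

This is the policy in the proof of Theorem \ref{thm:attain} when $\tau$ is exponential with rate $3/2$. For this $\tau$,
\[
G_\tau(x)=\begin{cases}\frac14\left(3+e^{-2x}\right),&x<1,\\[3pt]\frac14\left(3+e^{-2}\right)e^{-2(x-1)},&x\ge1,\end{cases}
\qquad\text{and}\qquad\int_0^\infty G_\tau^2(x)\dd x=\frac{29-3e^{-2}}{32}\approx0.8936 .
\]
The ratio $\xi J(X_\pi)/\sup_t\eta(t)$ tends to this number as $\varepsilon\to0$. Hence the best constant for independent and identically distributed ages lies between $0.8766$ and $0.8936$.

\section{Conclusion}

NDSE controls CRJ under every replacement policy. It gives the exact lower end of the range, and it gives the upper end up to the sharp factor $(\sqrt e-1)(3-\sqrt e)$. The factor can be dropped for DNDSE distributions, but not for INDSE distributions. The comparison theorem behind this result also yields the sharp bounds for $k$ units, both with a common random policy and with arbitrary schedules. We have not found a closed form for $c_k$ when $k\ge3$. The best constants within the class INDSE, and for independent and identically distributed ages, also remain open.

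\end{document}
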